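# The Large Sample Limit of Kernel Maximum Margin Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum margin clustering labels an unlabeled sample so that a support vector machine attains the largest possible margin. The usual justification is that a large margin finds a boundary of low density. We determine what the method converges to for smooth Matérn kernels on the torus, in every dimension $d\ge2$. If the kernel has Sobolev order $s$ and $p=(2s-1)/(d-1)$, the margin is asymptotic to a constant times $n^{-p/(p+2)}$. The clusters converge to those of a unit-norm function $u$ that minimizes $\int_{u=0}(\rho/|\nabla u|)^p$, where $\rho$ is the data density. The low density criterion corresponds to $p=1$, and we show by an example that the method can miss it by an arbitrarily large factor.

## 1 Introduction

Many methods for unlabeled data rest on the principle that a good boundary passes through a region of low density. A standard way to implement it is to choose the labels that maximize the margin of a kernel classifier. This leads to transductive support vector machines (Vapnik, 1998; Joachims, 1999; Chapelle and Zien, 2005) and to maximum margin clustering (Xu et al., 2004).

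However, if the density $\rho$ is positive, every separator has population margin zero. The empirical margin is then created by random gaps in the sample, and there is no population objective to which a uniform law of large numbers could be applied. Ben-David et al. (2009) proved that on the line the largest gap nevertheless finds the point of lowest density. They left open the consistency of margin maximization in higher dimensions and the treatment of nonlinear boundaries. We address these questions for kernel methods: *How large is the maximal margin? Do the clusters converge, and to what? Is the limit the separator of lowest density?*

For a function $u$ of unit norm, the low density criterion is the density of $u(X)$ at zero. It is the case $q=1$ of
$$J_q(u)=\int_{\{u=0,\ \nabla u\neq0\}}\Big(\frac{\rho}{|\nabla u|}\Big)^q\,d\mathcal H^{d-1}.$$
Our main result, Theorem 13, shows that maximum margin clustering minimizes $J_p$ in the limit, where $p=(2s-1)/(d-1)>1$. It also gives the exact asymptotics of the margin. The main technical step is Proposition 7, a sharp lower bound on the energy needed to avoid random obstacles. Proposition 15 shows that the method is not consistent for the low density separator.

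We work on the torus and with integers $s>d/2+2$. The rate of the margin holds for all such $s$. For the identification of the limit we also assume $2s-1>(d-1)^2$, which is automatic for $d=2,3$. Domains with boundary, rougher kernels, and the Gaussian kernel are not covered.

### 1.1 Related Work

To our knowledge, the large sample limit of hard margin clustering has not been identified for any infinite-dimensional kernel in dimension $d\ge2$. Besides their result on the line, Ben-David et al. (2009) prove consistency of a soft margin rule for hyperplanes. Pavlidis et al. (2016) relate minimum density hyperplanes to maximum margin hyperplanes for a fixed sample, and Karnin et al. (2011) study the computational problem. For graph cuts, limits given by weighted perimeters are known (Narayanan et al., 2006; García Trillos et al., 2016). There the objective is a sum over many edges, whereas a margin can be destroyed by a single point.

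Several of our tools come from elsewhere. That many small obstacles leave an extra term in a limiting energy goes back to Cioranescu and Murat (1982); see Caffarelli and Mellet (2008) for random obstacles on a hyperplane. The constraints in those works are convex, while ours are not, and our surface is chosen by the data. Cell problems for random energies are due to Dal Maso and Modica (1986). Invariance of the environment under vertical shears is a standard device for random interfaces, see Dembin et al. (2024). Bumps at the nearest neighbor scale were used to bound kernel norms by Rakhlin and Zhai (2019).

### 1.2 Idea of the Approach

We first describe the mechanism informally. We seek a function $f$ of small norm with $|f(X_i)|\ge1$ for all $i$. Start with $f=Au$, where $u$ is fixed and $A$ is large. The constraints fail only in a thin slab around $\{u=0\}$, which contains of order $\tau=n\rho/(A|\nabla u|)$ points per unit area.

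These points are a distance $\lambda=\tau^{-1/(d-1)}$ apart. A bump of height one and width $\lambda$ pushes one of them out of the margin at cost $\lambda^{d-2s}$. Per unit area this costs $\lambda^{1-2s}=\tau^p$, so we expect
$$\|f\|^2\approx A^2\|u\|^2+\kappa\,(n/A)^pJ_p(u)$$
for some constant $\kappa$. The two terms balance at $A=n^{p/(p+2)}$.

To make this exact, we define $\kappa$ in the simplest situation, a flat separator in a uniform Poisson process. General separators are then assembled from flat pieces. For the lower bound we must show that a separator gains nothing by searching the sample for a favorable position, and that it cannot change sign with a vanishing gradient.

## 2 Flat Separators

In this section we introduce the flat model and the constant $\kappa$.

Throughout, $d\ge2$, $k:=d-1$, $s>d/2+2$ is an integer, and $p:=(2s-1)/k$. The **energy** of $w$ on $G$ is $\mathcal E_G(w):=\int_G|D^sw|^2$, where $|D^sw|$ is the Euclidean norm of the tensor of $s$-th derivatives. We omit $G$ if it is the whole space. A **polynomial** always has degree less than $s$, and hence energy zero.

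We identify $\mathbb R^k$ with $\mathbb R^k\times\{0\}\subset\mathbb R^d$. Let $Q_R$ be the open cube of side $R$ and $B_K$ the open ball of radius $K$, both centered at $0\in\mathbb R^d$. Their intersections with $\mathbb R^k$ are $Q_R'$ and $B_K'$, and $\omega_k$ is the volume of $B_1'$. Constants $c,C$ may change from line to line, and *whp* means with probability tending to one. The tools (T1)–(T5) are stated in the appendix.

### 2.1 Obstacles and Repairs

Let us begin with a deterministic way of restoring violated margin constraints.

**Definition 1.** Fix an integer $m\ge1$ and a cap $\lambda\in(0,1]$. An **obstacle** is a pair $(x,t)$ of a position $x\in\mathbb R^d$ and a height $t\in\mathbb R$. It is **violated** if $|t|<1$ and **relevant** if $|t|\le m+1$. For a family of obstacles with distinct positions, the **free radius** $r(x)$ is the largest $r\le\lambda$ such that the open ball $B(x,r)$ contains at most $m$ relevant positions.

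**Lemma 2.** Suppose that finitely many obstacles are relevant. Then there is a smooth $v$ with $|v|\le m$, supported within distance $\lambda$ of the violated positions, such that $|t+v(x)|\ge1$ for all obstacles and
$$\|v\|_{H^s}^2\le C\sum_{(x,t)\text{ violated}}r(x)^{d-2s}.$$
Here $C$ depends only on $d,s,m$. The same holds on the torus if $\lambda\le1/4$.

We now consider random obstacles. Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^k\times\mathbb R$.

**Definition 3.** For continuous $w$ let $\Pi+w:=\{(x,t+w(x)):(x,t)\in\Pi\}$. We say that $w$ **clears** $V\subset\mathbb R^k$ if $\Pi+w$ has no violated obstacle over $V$. The **repair cost** $Z(w,V)$ is the sum of $r(x)^{d-2s}$ over the violated obstacles of $\Pi+w$ over $V$. Here $r$ is computed in all of $\Pi+w$, with cap $1$.

For deterministic $w$, the process $\Pi+w$ has the law of $\Pi$. The next lemma also covers functions that have been fitted to a part of $\Pi$.

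**Lemma 4.** There is an $m=m(d,s)$, fixed from now on, and a $c_1\in(0,\infty)$ with the following properties.

(a) For $R\ge1$ and Borel $V\subset Q_{3R}'$ we have $\mathbb EZ(0,V)=c_1|V|$ and $\operatorname{Var}Z(0,V)\le CR^k$.

(b) Let $U,V\subset Q_3'$ be disjoint finite unions of boxes with $|V|>0$, and let $\Lambda<\infty$. For each $R$ let $w\in H_0^s(Q_{2R})$ be random with $\mathcal E(w)\le\Lambda R^k$. Assume that $w$ and the part of $\Pi$ over $RU$ are jointly independent of the rest of $\Pi$. Then $Z(w,RV)\le2c_1|V|R^k$ whp as $R\to\infty$.

### 2.2 The Cell Energy

Repairs have the right order of cost but not the right constant. The latter comes from the following problem.

**Definition 5.** For $\theta\in(0,1]$ the **cell energy** is
$$e(R,\theta):=\min\{\mathcal E(w): w\in H_0^s(Q_{(1+\theta)R})\text{ clears }Q_R'\}.$$

The minimum is attained by weak compactness, and we always choose a minimizer measurably.

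**Proposition 6.** There is a $\Lambda=\Lambda(d,s)$ such that, for every $\theta$, we have $e(R,\theta)<\Lambda R^k$ whp as $R\to\infty$. Put
$$\bar e(R,\theta):=\min\{R^{-k}e(R,\theta),\Lambda\},\qquad \kappa_\theta:=\liminf_{R\to\infty}\mathbb E\,\bar e(R,\theta),\qquad\kappa:=\lim_{\theta\downarrow0}\kappa_\theta .$$
Then $0<\kappa_\theta\le\kappa\le\Lambda$, and $\operatorname{Var}\bar e(R,\theta)\to0$ as $R\to\infty$.

The constant $\kappa$ depends only on $d$ and $s$. The main result of this section shows that it remains a lower bound without boundary conditions, with exponentially high probability.

**Proposition 7.** For every $\delta\in(0,\kappa)$ there is a $c>0$ such that, for large $K$, the following holds with probability at least $1-\exp(-cK^k)$. Every $w\in H^s(B_K)$ with $\sup|w|\le K^s$ that clears $B_K'$ satisfies
$$\mathcal E_{B_K}(w)>(\kappa-\delta)\,\omega_kK^k.$$

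## 3 Maximum Margin Clustering

The goal of this section is to describe the limit of the clustering problem in terms of $\kappa$.

### 3.1 The Empirical and the Limit Problem

Let $X_1,\dots,X_n$ be independent with law $\mu$ on $\mathbb T=\mathbb R^d/\mathbb Z^d$. We assume that $\mu$ has a continuous, positive density $\rho$. Let $H=H^s(\mathbb T)$ carry the norm
$$\|f\|^2=\mathcal E(f)+\sum_{j<s}\alpha_j\int|D^jf|^2,\qquad\alpha_0>0,\ \alpha_j\ge0.$$
For $\alpha_j=\binom sj\alpha^{s-j}$ this is the reproducing kernel Hilbert space of a periodized Matérn kernel of smoothness $s-d/2$. Fix $\beta\in(0,1/2)$.

**Definition 8.** A function $f\in H$ is **separating** if $|f(X_i)|\ge1$ for all $i$. It is **balanced** if the fraction of $i$ with $f(X_i)>0$ lies in $[\beta,1-\beta]$. A **maximum margin clustering** is a separating, balanced $\hat f_n$ of minimal norm. Its **margin** is $\gamma_n:=1/\|\hat f_n\|$.

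A limit of such functions may touch zero without changing sign. The next definition allows for this.

**Definition 9.** For $u\in H$ let $\Sigma_u:=\{u=0,\nabla u\ne0\}$ and $J_q(u):=\int_{\Sigma_u}(\rho/|\nabla u|)^q\,d\mathcal H^k$. We call $u$ a **cut** if:

1. $\Sigma_u$ is non-empty and compact.
2. On each component of $\mathbb T\setminus\Sigma_u$ we have $u\ge0$ or $u\le0$.
3. The union $S_u$ of the components with $u\ge0$ satisfies $\mu(S_u)\in[\beta,1-\beta]$.

We write $J_*$ for the infimum of $J_p$ over cuts of norm one, and $\mathcal M$ for the set of minimizers.

Every component borders on $\Sigma_u$, so $u$ does not vanish identically on it. Cuts exist, for example $\cos(2\pi x_1)-c$ for a suitable $c$.

### 3.2 Upper and Lower Bounds

The natural amplitude and length scales are
$$A=A_n:=n^{p/(p+2)},\qquad\ell=\ell_n:=(A/n)^{1/k}.$$
They satisfy
$$A^2=(n/A)^p=\ell^{1-2s}.\tag{1}$$

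**Proposition 10.** For every cut $u$ and every $\varepsilon>0$ we have $\|\hat f_n\|^2\le A^2\big(\|u\|^2+\kappa J_p(u)+\varepsilon\big)$ whp.

The converse has to hold for limits that depend on the data. We therefore state it deterministically on events of high probability.

**Proposition 11.** For every $C_0$ there are events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ and the following property. Along any subsequence, take samples in $\Omega_n$ and separating functions $f_n$ with $\|f_n\|\le C_0A$ such that $u_n:=f_n/A$ converges weakly to some $u\in H$. Then:

(a) $\liminf\|u_n\|^2\ge\|u\|^2+\kappa J_p(u)$.

(b) For every connected open $O\subset\mathbb T\setminus\Sigma_u$ there are signs $\sigma_n$ such that, in every compact subset of $O$, the set $\{\sigma_nf_n<0\}$ has volume $o(1)$ and contains $o(n)$ sample points.

(c) The empirical measures converge weakly to $\mu$.

### 3.3 The Limit

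The two bounds first give the order of the margin.

**Theorem 12.** There are $0<c<C<\infty$ such that $c\,n^{-p/(p+2)}\le\gamma_n\le C\,n^{-p/(p+2)}$ whp.

If $p>k$, finiteness of $J_p$ excludes singular points of the boundary, and the two bounds match. This is our main result.

**Theorem 13.** Assume in addition that $2s-1>(d-1)^2$. Then $\mathcal M\neq\emptyset$ and $0<J_*<\infty$. For every choice of $\hat f_n$ we have, in probability,
$$n^{p/(p+2)}\gamma_n\longrightarrow\sqrt{\frac p{p+2}}\,\Big(\frac2{p\kappa J_*}\Big)^{1/(p+2)}$$
and
$$\inf_{u\in\mathcal M}\bigg\{\Big\|\frac{\hat f_n}{\|\hat f_n\|}-\sqrt{\frac p{p+2}}\,u\Big\|_{C^2}+\frac1n\#\big\{i:1_{\hat f_n(X_i)>0}\ne1_{X_i\in S_u}\big\}\bigg\}\longrightarrow0 .$$

The limiting clusters do not depend on the value of $\kappa$. Moreover, a fraction $2/(p+2)$ of the squared norm disappears in the limit, whatever the density. It is spent on avoiding individual sample points.

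## 4 Examples

We now illustrate the exponent $p$ and its effect on the clusters.

**Example 14.** For $d=2$ and $s=4$ we have $p=7$, and the margin is of order $n^{-7/9}$. For the Matérn-$5/2$ kernel in dimension $d=3$ we have $s=4$ and $p=7/2$, and the margin is of order $n^{-7/11}$. Theorem 13 applies in both cases.

Since $p>1$, the limit would rather cross a long valley of moderate density than a short dense bridge. The next result shows that this can be arbitrarily costly, both for $J_1$ and for the plain boundary density $D(u):=\int_{\Sigma_u}\rho\,d\mathcal H^k$.

**Proposition 15.** Under the assumptions of Theorem 13, for every $L$ there are a continuous positive density and a cut $u_0$ of norm one such that all $u\in\mathcal M$ satisfy
$$D(u)\ge L\,D(u_0)\qquad\text{and}\qquad J_1(u)\ge L\,J_1(u_0).$$

## 5 Proofs

### 5.1 Proofs for Section 2

**Proof of Lemma 2:** The free radius is positive and 1-Lipschitz. Give each relevant obstacle $(x_i,t_i)$ the ball $B(x_i,r_i/(8m))$, where $r_i=r(x_i)$, and link two obstacles if their balls intersect.

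Linked obstacles satisfy $|x_i-x_j|\le3r_i/(8m)$, and hence $r_j\le(1+3/(8m))r_i$. Along a chain of at most $m$ links starting at $x_i$, all radii are therefore at most $2r_i$, and all positions lie within $3r_i/4$ of $x_i$. By the definition of $r_i$, the component of $x_i$ has at most $m$ members. Their radii lie in $[r_i/4,2r_i]$.

Consider a component that contains a violated obstacle $(x_i,t_i)$. The at most $m$ open intervals $(-t_j-1,-t_j+1)$ of its members do not cover $[-m,m]$, so we can pick an uncovered $\sigma$. Let $\chi$ be a smooth function supported in the unit ball with $0\le\chi\le1=\chi(0)$. The function
$$\sigma\Big(1-\prod_j\big(1-\chi(8m(x-x_j)/r_j)\big)\Big)$$
equals $\sigma$ at all members of the component and vanishes at all other relevant positions. It is supported in $B(x_i,r_i)$, and its squared $H^s$-norm is at most $Cr_i^{d-2s}$.

Let $v$ be the sum of these functions. Their supports are disjoint, so the norm bound holds and $|v|\le m$. The latter ensures that no irrelevant obstacle becomes violated. ∎

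**Proof of Lemma 4:** *(a).* Add a violated obstacle at $x$ to $\Pi$. Then $r(x)<a$ requires $m$ other relevant obstacles within distance $a$, which has probability at most $C_ma^{km}$. If $km>4(2s-d)$, then $r(x)^{d-2s}$ has a finite fourth moment. The Mecke formula now gives the expectation. Together with the Cauchy–Schwarz inequality, it also bounds the second moment of the contribution of each unit cube. That contribution depends only on obstacles within distance $1$ of the cube, and the variance bound follows.

*(b).* Given $w$ and the part of $\Pi$ over $RU$, the rest of $\Pi+w$ is a Poisson process of unit intensity. Let $V_1$ be the part of $RV$ at distance more than $1$ from $RU$. Then $Z(w,V_1)$ has the law of $Z(0,V_1)$, which is controlled by (a). It remains to show that $R^{-k}Z(w,V_2)\to0$ in probability, where $V_2:=RV\setminus V_1$ has volume $O(R^{k-1})$.

Define $a$ by $a^{d-2s}=R^{1/2}$. Consider points $x\in Q_{3R}'$ and polynomials $P$ whose coefficients about $x$ are bounded by $R^{sd}$. Let $\mathcal G$ be the event that, for every such pair, at most $m$ points $(x',t')\in\Pi$ satisfy
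$$|x'-x|<a\qquad\text{and}\qquad|t'+P(x')|\le m+2.$$
If we replace $a$ by $2a$ and $m+2$ by $m+3$, it suffices to check a net of $R^{C_1}$ pairs, where $C_1$ depends only on $d$ and $s$. Thus $\mathbb P(\mathcal G^c)\le R^{C_1}C_ma^{k(m+1)}$. We fix $m$ so large that this tends to zero.

For $x\in V_2$ let $E(x):=\mathcal E_{B(x,a)}(w)$, and define $b\le a$ by $b^{d-2s}=\max\{R^{1/2},CE(x)\}$. If $C$ is large, (T1) shows that $w$ is within $1$ of a polynomial on $B(x,b)$. For large $R$ we have $b\ge R^{-k}$ and $\sup|w|\le R^s$, so the coefficients of this polynomial are bounded by $R^{sd}$. On $\mathcal G$ we therefore have $r(x)\ge b$.

Conditionally on $w$, the violated positions in $V_2$ have intensity $2$. Hence
$$\mathbb E\big[Z(w,V_2)1_{\mathcal G}\big]\le2\,\mathbb E\int_{V_2}\big(R^{1/2}+CE(x)\big)dx\le CR^{k-1/2}+Ca^k\Lambda R^k=o(R^k).\qquad∎$$

**Proof of Proposition 6:** Apply Lemma 2 to the obstacles over $Q_R'$. For $\theta R>2$ this gives $e(R,\theta)\le CZ(0,Q_R')$, and Lemma 4(a) yields $\Lambda$. Since $e(R,\theta)$ is non-increasing in $\theta$, the limit $\kappa$ exists and $\kappa_1\le\kappa_\theta\le\kappa\le\Lambda$.

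To see that $\kappa_1>0$, let $w\in H_0^s(Q_{2R})$ have energy at most $bR^k$. Then $w(R\,\cdot)$ has $H^s$-norm at most $C\sqrt b\,R^{s-1/2}$. By (T2), for large $R$ the restrictions of these functions to $Q_R'$ have a uniform $1/2$-net of size $\exp(Cb^{1/p}R^k)$. If $w$ clears $Q_R'$ and $\varphi$ is its approximation, then no point of $\Pi$ over $Q_R'$ has $|t+\varphi(x)|<1/2$. For each $\varphi$ this has probability $\exp(-R^k)$. For small $b$ we conclude that $e(R,1)>bR^k$ whp.

For the variance, split $Q_R'$ into $I^k$ congruent cubes $V_j$, where $I\ge2$ is fixed. Let $\bar e^{(j)}$ be the value of $\bar e$ after resampling $\Pi$ over $V_j$. If $\bar e=\Lambda$, then $(\bar e^{(j)}-\bar e)_+=0$, and we put $w=0$. Otherwise let $w$ be the minimizer for $\Pi$.

In the latter case $w$ still clears $Q_R'\setminus V_j$ after resampling. By Lemmas 2 and 4(b), it can whp be repaired by a function $v_j$ that is supported within distance $1$ of $V_j$ and has $\mathcal E(v_j)\le CI^{-k}R^k$. Let $E_jR^k$ be the energy of $w$ within distance $1$ of $V_j$. Then $\sum_jE_j\le3^k\Lambda$, and expanding $\mathcal E(w+v_j)$ gives, whp,
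$$(\bar e^{(j)}-\bar e)_+\le C\sqrt{E_jI^{-k}}+CI^{-k}.$$
Since $\bar e$ is bounded, (T4) yields $\limsup_R\operatorname{Var}\bar e\le CI^{-k}$. Now let $I\to\infty$. ∎

**Proof of Proposition 7:** Fix $\theta$ with $(\kappa-\delta)(1+\theta)^k<\kappa_\theta-\delta/2$. We will then choose small $\eta,\varepsilon$ and a large integer $I$, and finally a large $R_0$. Put $R_j=R_0\eta^{-j}$ for $j\le I$. Suppose that $w$ violates the assertion.

*Step 1: Choice of a scale.* The layers $\{R_{j-1}\le|x_d|<R_j\}$, $1\le j\le I$, are disjoint. Hence one of them carries at most a fraction $1/I$ of the energy of $w$. Let $R=R_j$ for this layer.

Tile a slab around $\mathbb R^k$ by $Q_{(1+\theta)R}$ and its translates, and keep the $N$ cubes $q$ that lie in $B_K$. They are connected through common faces, and $N\sim\omega_kK^k/((1+\theta)R)^k$ as $K\to\infty$. If $q$ has center $z_q$, let
$$w_q(y):=R^{1/2-s}w(z_q+Ry),\qquad y\in Q_{1+\theta}.$$
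Its energy is $a_q^2:=R^{-k}\mathcal E_q(w)$. Let $b_q^2$ be the part of $a_q^2$ that comes from $|y_d|\ge\eta$. For large $K$ we have
$$\frac1N\sum_qa_q^2\le\kappa_\theta-\frac\delta2,\qquad\frac1N\sum_qb_q^2\le\frac\kappa I.\tag{2}$$

*Step 2: Cutting off.* Let $P_q$ be the polynomial given by (T1) for $w_q$. By (T1) and Hölder's inequality,
$$\|w_q-P_q\|_{H^{s-1}}\le C\|D^sw_q\|_{L^{2d/(d+2)}}\le C(\eta^{1/d}a_q+b_q).$$
Round the coefficients of $P_q$ to multiples of $\varepsilon$ and call the result $\tilde P_q$. Let $\chi$ be smooth and supported in $Q_{1+\theta}$, with $0\le\chi\le1$ and $\chi=1$ on $Q_1$. The Leibniz rule gives
$$\mathcal E\big(\chi(w_q-\tilde P_q)\big)^{1/2}\le a_q+C_\theta(\eta^{1/d}a_q+b_q+\varepsilon).$$
By (2) we can choose $\eta,\varepsilon,I$, independently of $R_0$, such that these energies have average at most $\kappa_\theta-\delta/4$.

Now undo the scaling. Let $e_q(\tilde P_q)$ be the cell energy in $q$ for the process $\Pi$ sheared by the rescaled polynomial $\tilde P_q$. The rescaled function $\chi(w_q-\tilde P_q)$ is admissible for this cell problem. With $\delta':=\delta/(8\kappa)$, at least $\delta'N$ cubes therefore satisfy
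$$e_q(\tilde P_q)\le(\kappa_\theta-\delta/8)R^k.\tag{3}$$

*Step 3: Counting.* For a fixed family of polynomials, the variables $e_q(\tilde P_q)$ are independent copies of $e(R,\theta)$. Each event (3) thus has probability at most
$$\pi(R_0):=\sup_{R\ge R_0}\mathbb P\big(e(R,\theta)\le(\kappa_\theta-\delta/8)R^k\big),$$
and $\pi(R_0)\to0$ as $R_0\to\infty$ by Proposition 6.

To count the families that can occur, fix a rooted spanning tree of the cubes. Since $\sup|w|\le K^s$, there are at most $K^C$ choices at the root. If $q'$ is a child of $q$, then (T1) on the union of the two cubes shows that $P_{q'}$ differs from the translate of $P_q$ by at most $C(a_q+a_{q'})$ in each coefficient. Given $\tilde P_q$ and the integer $n_{q'}:=1+\lceil a_q+a_{q'}\rceil$, there are hence at most $(Cn_{q'}/\varepsilon)^C$ choices for $\tilde P_{q'}$.

By (2) we have $\sum n_{q'}\le CN$. So there are at most $2^{CN}$ integer sequences, and each has $\prod n_{q'}\le C^N$. Altogether there are at most $K^CC_2^N$ families, where $C_2$ does not depend on $R_0$.

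For each of the $I$ scales, the probability that some family satisfies (3) on $\delta'N$ cubes is thus at most $K^C\big(2C_2\,\pi(R_0)^{\delta'}\big)^N$. Choose $R_0$ such that the bracket is at most $1/2$. Since $N\ge cK^k$, the assertion follows. ∎

### 5.2 Proofs for Section 3

#### 5.2.1 Proof of Proposition 10

We first reduce to a simpler class of cuts. The zeros of $u$ outside $\Sigma_u$ form a compact set disjoint from $\Sigma_u$. Choose a smooth $\varphi$ that vanishes near $\Sigma_u$, is non-zero on this set, and satisfies $\varphi\ge0$ on $S_u$ and $\varphi\le0$ elsewhere. Adding a small positive multiple of $\varphi$ removes these zeros without changing $S_u$ or $J_p(u)$. Adding then a small constant of suitable sign makes the balance condition strict. By the implicit function theorem, it changes $J_p$ arbitrarily little.

We may thus assume that $\Sigma:=\Sigma_u=\{u=0\}$ and $\mu(S_u)\in(\beta,1-\beta)$. Constants may now depend on $u$ and $\rho$.

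*Step 1: Cells.* Fix small $\theta,\delta>0$. Call a realization of $\Pi$ *good* if $e(R,\theta)<\Lambda R^k$ and the minimizer $w$ satisfies
$$Z\big(w,Q'_{(1+2\theta)R}\setminus Q'_R\big)\le C\theta R^k.$$
By Proposition 6 and Lemma 4(b), we can fix $R>4/\theta$ such that $\mathbb E\bar e(R,\theta)\le\kappa+\delta$ and $\Pi$ is good with probability at least $1-\delta$.

Using finitely many charts, divide the compact $C^2$-surface $\Sigma$, up to area $o(1)$, into images of cubes of side $\ell^{3/4}$. Each such patch lies within $O(\ell^{3/2})$ of the tangent plane at one of its points $y$. Define $\lambda\asymp\ell$ by
$$\lambda^k=\frac{A|\nabla u(y)|}{(1+\delta)n\rho(y)}.$$
Lay a grid of $d$-dimensional cubes of side $(1+3\theta)R\lambda$ centered on this plane. Keep those that lie over the patch at distance at least $CR\ell$ from its boundary. In this way we obtain disjoint cubes $q$, with scales $\lambda_q$, that cover $\Sigma$ up to area $o(1)$. There are at most $C(R\ell)^{-k}$ of them, and by (1),
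$$\sum_q\lambda_q^{d-2s}R^k=\sum_q\lambda_q^{1-2s}(R\lambda_q)^k\le(1+\delta)^pA^2\big(J_p(u)+o(1)\big).\tag{4}$$

By (T3), the sample is whp contained in a Poisson process $\mathcal X$ of intensity $(1+\delta/2)n\rho$. In $q$ use centered coordinates $(x',x_d)$, with $x_d$ normal to the plane. For large $n$, the map $x\mapsto(x'/\lambda_q,Au(x))$ is injective on $q$ and sends $\mathcal X\cap q$ to a Poisson process of intensity at most one. By adding independent points we complete these images to independent copies $\Pi_q$ of $\Pi$.

If $\Pi_q$ is good with minimizer $w$, put $W(x):=w(x/\lambda_q)$ on $q$. Put $W=0$ everywhere else. By (4) and Chebyshev's inequality, whp
$$\mathcal E(W)\le(1+\delta)^p(\kappa+2\delta)A^2J_p(u).$$
Moreover, we always have $\mathcal E(W)\le CA^2$, $|W|\le C_R$, and $|\nabla W|\le C_R/\ell$. Hence $W/A\to0$ weakly in $H$ and strongly in $H^{s-1}$ along every sequence of realizations. Thus $F:=(1+\delta)(Au+W)$ satisfies, whp,
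$$\|F\|^2\le A^2\big(\|u\|^2+\kappa J_p(u)+C\delta\big).\tag{5}$$

*Step 2: Repair.* Apply Lemma 2 to the obstacles $(x,F(x))$, $x\in\mathcal X$, with cap $\lambda_-:=\min_q\lambda_q$. Let $v$ be the resulting function.

A relevant obstacle in a cube $q$ has $|u(x)|\le C_R/A$, and hence $|x_d|=o(\ell)$. If $q$ is good, its height in $\Pi_q+w$ is therefore $F(x)/(1+\delta)+o(1)$. For large $n$, relevant obstacles are thus also relevant in $\Pi_q+w$, and violated ones are also violated there. In the other cubes the same holds with $w=0$.

Let $q^\circ\subset q$ be the concentric cube of side $(1+2\theta)R\lambda_q$. Since projection does not increase distances, the free radius of a violated obstacle in $q^\circ$ is at least $\lambda_-$ times its free radius in the flat model. We bound the sum in Lemma 2 in three parts.

- If $q$ is good, no obstacle over $Q_R'$ is violated, and $q^\circ$ contributes at most $C\theta R^k\ell^{d-2s}$. The total is at most $C\theta A^2$.
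- If $q$ is not good, $q^\circ$ contributes at most $C\ell^{d-2s}Z(0,Q_{3R}')$. By Lemma 4(a) and the Cauchy–Schwarz inequality, the expected total is at most $C\sqrt\delta A^2$.
- Within distance $\lambda_-$ of a point outside all $q^\circ$ we have $W=0$. The expected number of violated obstacles at such points is at most $C(\theta+o(1))\ell^{-k}$. A ball of radius $a\ell\le\lambda_-$ around such a point contains at most $Ca^k$ relevant obstacles in expectation. As in Lemma 4(a), the Mecke formula bounds the expected total by $C(\theta+o(1))A^2$.

Consequently $\mathbb E\|v\|^2\le C(\theta+\sqrt\delta)A^2$ for large $n$, where $C$ does not depend on $\theta,\delta,R$.

The function $F+v$ is whp separating. Its sign agrees with that of $u$ outside $\{|u|\le C_R/A\}$, so it is also whp balanced. By (5) and Markov's inequality, for every $\varepsilon'>0$,
$$\limsup_n\mathbb P\Big(\|\hat f_n\|/A>\big(\|u\|^2+\kappa J_p(u)+C\delta\big)^{1/2}+\varepsilon'\Big)\le\frac{C(\theta+\sqrt\delta)}{\varepsilon'^2}.$$
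Letting $\theta,\delta\to0$ proves the assertion. ∎

#### 5.2.2 Proof of Proposition 11

Put $r:=\ell\log^2n$ and $g:=(\log n)^{-(k+2)}$. The **steep zeros** of $f$ are
$$\Gamma(f):=\{f=0,\ |\nabla f|\ge Ag\}.$$
We first transfer Proposition 7 to the sample.

**Lemma 16.** For all $C_0$ and $\delta\in(0,1)$ the following holds whp. For every separating $f$ with $\|f\|\le C_0A$ and every Borel set $Y\subset\Gamma(f)$,
$$\mathcal E_{\{\operatorname{dist}(\cdot,Y)<r\}}(f)\ge(1-\delta)\,\kappa\int_Y\Big(\frac{n\rho}{|\nabla f|}\Big)^pd\mathcal H^k.$$

**Proof of Lemma 16:** The first and second derivatives of $f$ are bounded by $CA$, and $r/g\to0$. In any ball of radius $r$ that meets $\Gamma(f)$, the zero set is therefore a graph of slope $o(1)$ and has area at most $(1+o(1))\omega_kr^k$. By Fubini's theorem, and since $\delta$ is arbitrary, it suffices to show that whp
$$\mathcal E_{B(x_0,r)}(f)\ge(1-\delta)\,\kappa\,\omega_kr^k\Big(\frac{n\rho(x_0)}{|\nabla f(x_0)|}\Big)^p\tag{6}$$
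for all such $f$ and all $x_0\in\Gamma(f)$.

Fix $b>1$ with $b^{2+3p+2k}(1-\delta)<1-\delta/2$. By (T3), the sample whp contains a Poisson process $\mathcal X$ of intensity $n\rho/b$. We write $L_n$ for quantities bounded by a fixed power of $\log n$.

*Step 1: Discretization.* Suppose that (6) fails. Then $\mathcal E_{B(x_0,r)}(f)\le\ell^{d-2s}L_n$ by (1). The polynomial $P$ from (T1) satisfies
$$|f-P|\le L_n,\qquad|\nabla(f-P)|\le L_n/\ell\qquad\text{on }B(x_0,r).\tag{7}$$
Round $x_0$ to a point $y$ of the grid of mesh $n^{-2}$, and round the coefficients of $P$ about $y$ to multiples of $1/n$. This preserves (7). The coefficients are bounded by $n^C$, since $|P|\le CA$ on a ball of radius at least $1/n$.

Let $G:=|\nabla P(y)|$. Using $1/\ell\le A\ell$ and $|\nabla f-\nabla f(x_0)|\le CAr$, we obtain
$$Ag/2\le G\le CA,\qquad|P(y)|\le\ell^{-1/2},\qquad|\nabla P-\nabla P(y)|\le G\sqrt\ell\ \text{ on }B(y,r/b),\tag{8}$$
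as well as $G\sim|\nabla f(x_0)|$. Thus $(y,P)$ belongs to a deterministic set of at most $n^C$ pairs satisfying (8).

*Step 2: Comparison with the flat model.* Fix such a pair. Use coordinates $(x',x_d)$ centered at $y$, with $x_d$ in the direction of $\nabla P(y)$. Put
$$\lambda^k:=\frac{b^3G}{n\rho(y)},\qquad K:=\frac r{b^2\lambda}\ge c\log^2n,\qquad\Phi(x):=\big(x'/\lambda,\ bP(x)\big).$$
By (8), $\Phi$ is injective on $B(y,r/b)$, and its image contains the cylinder $B_K'\times[-\ell^{-1/2},\ell^{-1/2}]$. The image of $\mathcal X$ has intensity $b+o(1)\ge1$ there. By (T3) we can construct a copy of $\Pi$ whose points in this cylinder all come from $\mathcal X$. By (8), their preimages satisfy $|x_d|\le\ell^{3/2}L_n$.

Now let $(f,x_0)$ be any failure of (6) that leads to this pair. Put $w(\xi):=b(f-P)(\lambda\xi)$ on $B_K$. If $(\xi,t)=\Phi(x)$ is a point of $\Pi$ in the cylinder, then (7) gives
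$$|t+w(\xi)|\ge b|f(x)|-\sqrt\ell\,L_n\ge1 .$$
Points over $B_K'$ with $|t|>\ell^{-1/2}$ are not violated either, since $|w|\le L_n$. So $w$ clears $B_K'$.

The failure of (6) and (T1) give $\sup|w|\le CK^{s-1/2}\le K^s$ and
$$\mathcal E_{B_K}(w)\le b^2\lambda^{2s-d}\mathcal E_{B(x_0,r)}(f)\le(1+o(1))\,b^{2+3p+2k}(1-\delta)\,\kappa\,\omega_kK^k.$$
By the choice of $b$ and Proposition 7, such a $w$ exists with probability at most $\exp(-c\log^2n)$. A union bound over the $n^C$ pairs finishes the proof. ∎

**Proof of Proposition 11:** Choose $\delta_n\to0$ so slowly that, whp, Lemma 16 holds with $\delta=\delta_n$ and the empirical measure is within $\delta_n$ of $\mu$ in the Prokhorov metric. Let $\Omega_n$ be the event on which these two statements and (T5) hold. Then (c) is clear. By (T1) we have $u_n\to u$ in $C^2$. By (1), Lemma 16 reads
$$\mathcal E_{\{\operatorname{dist}(\cdot,Y)<r\}}(u_n)\ge(1-\delta_n)\,\kappa\int_Y(\rho/|\nabla u_n|)^p\,d\mathcal H^k,\qquad Y\subset\Gamma(f_n).\tag{9}$$

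*(a).* Let $\Sigma'\subset\Sigma_u$ be compact, and let $N_\varepsilon$ be its $\varepsilon$-neighborhood. Near $\Sigma'$, the zeros of $u_n$ are eventually steep. By the implicit function theorem they converge to those of $u$, locally as $C^1$-graphs. We apply (9) to the steep zeros in $N_\varepsilon$ and use weak lower semicontinuity outside $N_{2\varepsilon}$. This gives
$$\liminf\mathcal E(u_n)\ge\mathcal E_{\mathbb T\setminus N_{2\varepsilon}}(u)+\kappa\int_{\Sigma'}(\rho/|\nabla u|)^p\,d\mathcal H^k.$$
Let $\varepsilon\to0$, and then let $\Sigma'$ exhaust $\Sigma_u$. The lower order terms of the norm converge, and (a) follows.

*(b).* On a compact subset of $O$, the gradients at the zeros of $u_n$ tend to zero uniformly, since otherwise $O$ would meet $\Sigma_u$. By (9), the area of $\Gamma(f_n)$ in such a set is $o(1)$.

Any compact subset of $O$ is covered by a connected union of finitely many open axis-parallel boxes whose closures lie in $O$. Overlapping boxes must eventually receive the same sign, so it suffices to treat one box.

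Divide $\mathbb T$ into cubes $q$ of side $h:=1/\lceil\ell^{-1}\log n\rceil$, and let $q^*$ be the concentric cube of side $3h$. Call $q$ *tame* if both of the following hold:

1. $f_n$ is within $1/4$ of a polynomial $P$ on $q^*$.
2. $|\nabla f_n|\le4Ag$ on $q^*\cap\{|f_n|<1/2\}$.

We claim that only $o(h^{-k})$ cubes meeting the box are not tame. If the first condition fails, then $\mathcal E_{q^*}(f_n)\ge ch^{d-2s}$ by (T1). This happens for at most
$$CA^2h^{2s-d}=Ch^{-k}(h/\ell)^{2s-1}=o(h^{-k})$$
cubes. If the second condition fails at $x$, then $f_n$ has a zero within distance $1/(Ag)=o(h)$ of $x$. Since $h/g\to0$, the steep zeros in $B(x,h)$ then have area at least $ch^k$. Their total area is $o(1)$, and the claim follows.

Let $q$ be tame. The set $q^*\cap\{|P|<3/4\}$ contains no sample point. By (T5), its subset $q^*\cap\{|f_n|<1/2\}$ has volume at most $Cn^{-1}\log n$. This is $o(h^d)$, because $n\ell^d=\ell^{3/2-s}$. By the coarea formula, there is a $t\in(-1/2,1/2)$ such that the perimeter of $\{f_n>t\}$ in $q^*$ is at most
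$$CAg\,n^{-1}\log n=C\ell^kg\log n\le Ch^k/\log n.$$
The relative isoperimetric inequality now gives a sign $\sigma_q$ such that $q^*\cap\{\sigma_qf_n<1/2\}$ has volume $o(h^d)$, uniformly in $q$. In particular, adjacent tame cubes have the same sign.

The sample points in $q^*$ with $\sigma_qf_n<0$ lie in $q^*\cap\{\sigma_qP\le-3/4\}$, which is a subset of the set just considered. By (T5) there are $o(nh^d)$ of them.

Finally, choose two cubes meeting the box independently and uniformly, and join them by changing one coordinate at a time. Each of the $d$ rows used is uniform among at least $ch^{-k}$ parallel rows. With probability $1-o(1)$ all cubes on the path are therefore tame, and the two cubes have the same sign. So a fraction $1-o(1)$ of the cubes are tame and share one sign $\sigma_n$. By (T5), each remaining cube contains at most $Cnh^d$ sample points, and (b) follows. ∎

#### 5.2.3 Proofs of Theorems 12 and 13

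Let $E_*$ be the infimum of $\|u\|^2+\kappa J_p(u)$ over all cuts, and take $C_0^2:=E_*+1$ in Proposition 11. By Proposition 10 we may shrink $\Omega_n$, keeping $\mathbb P(\Omega_n)\to1$, so that $\|\hat f_n\|^2\le(E_*+o(1))A^2$ on $\Omega_n$. It suffices to argue along arbitrary subsequences of samples in $\Omega_n$. Put $u_n:=\hat f_n/A$.

**Proof of Theorem 12:** The lower bound on $\gamma_n$ follows from $\|u_n\|\le C_0$. If the upper bound failed, we would have $\|u_n\|\to0$ along some such subsequence. Then $u=0$ and $\Sigma_u=\emptyset$. By Proposition 11(b) with $O=\mathbb T$, all but $o(n)$ sample points would have the same label. This contradicts balance. ∎

**Proof of Theorem 13:** Pass to a further subsequence with $u_n\to u$ weakly, and hence in $C^2$. Proposition 11(a) gives
$$\|u\|^2+\kappa J_p(u)\le\liminf\|u_n\|^2\le\limsup\|u_n\|^2\le E_*.\tag{10}$$

We show that $u$ is a cut. Let $x\in\Sigma_u$ and $a:=|\nabla u(x)|$. Since $u\in C^2$, the gradient varies by at most $a/10$ on $B(x,ca)$. In this ball $\Sigma_u$ has area at least $ca^k$, so $J_p(u)\ge ca^{k-p}$. Our assumption says that $p>k$. Hence $|\nabla u|$ is bounded away from zero on $\Sigma_u$, and $\Sigma_u$ is a compact $C^2$-hypersurface. It is non-empty by the argument for Theorem 12.

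Apply Proposition 11(b) to each of the finitely many components $O$ of $\mathbb T\setminus\Sigma_u$. Every limit point $\sigma$ of the signs $\sigma_n$ satisfies $\sigma u\ge0$ on $O$. Since $u$ does not vanish identically on $O$, it determines $\sigma$. Now $\mu(\Sigma_u)=0$, so parts (b) and (c) show that all but $o(n)$ labels agree with membership in $S_u$. They also give $\mu(S_u)\in[\beta,1-\beta]$.

Thus $u$ is a cut, and equality holds throughout (10). Write $u=t\bar u$ with $\|\bar u\|=1$. Then $E_*=t^2+\kappa t^{-p}J_p(\bar u)$. Minimality in $\bar u$ gives $\bar u\in\mathcal M$, and so $0<J_*<\infty$. Minimality in $t$ gives
$$t^{p+2}=p\kappa J_*/2,\qquad E_*=(1+2/p)\,t^2.$$
Consequently $A\gamma_n\to E_*^{-1/2}$ and $\hat f_n/\|\hat f_n\|\to\sqrt{p/(p+2)}\,\bar u$ in $C^2$. Since every subsequence has a further subsequence with these properties, the theorem follows. ∎

### 5.3 Proofs for Section 4

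**Proof of Proposition 15:** Let $a>0$ be small and $\phi:=a^{(1+p)/2}$, so that $a^p\ll\phi\ll a$. Constants do not depend on $a$. Write $x=(x_1,x')$.

Let $\psi$ be continuous and $1/2$-periodic, with $0\le\psi\le1=\psi(0)$, and let it vanish at distance at least $\beta/32$ from $\frac12\mathbb Z$. Let $\zeta(x')\in[0,1]$ be continuous, equal to $1$ on a ball of volume $\phi$, and supported in a ball of volume $2\phi$. We take $\rho$ proportional to
$$\tilde\rho(x)=1-(1-a)\psi(x_1)-(1-\phi)\big(1-\zeta(x')\big)\psi(x_1-\tfrac14).$$
There are two valleys of height $a$ at $x_1=0,\frac12$, and two valleys of height $\phi$ at $x_1=\frac14,\frac34$. Each of the latter is crossed by a thin bridge on which $\tilde\rho=1$. Between the valleys lie four slabs on which $\tilde\rho=1$. The valleys have total volume $\beta/4$, so $\tilde\rho\le\rho\le\frac87\tilde\rho$.

By periodicity, $\cos(2\pi x_1)$ and $\sin(2\pi x_1)$ are cuts. Let $u_0$ be the first one, normalized. Then $D(u_0)\le C\phi$ and $J_1(u_0)\le C\phi$. The second one shows that $J_*\le Ca^p$.

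Let $u\in\mathcal M$. Since $|\nabla u|\le C$, we have
$$\mathcal H^k(\Sigma_u\cap\{\tilde\rho=1\})\le Ca^p.$$
Color points by their membership in $S_u$. By the relative isoperimetric inequality, each slab has a main color that covers all but volume $Ca^p$ of it.

Call a line in the direction $x_1$ *typical* if it avoids $\Sigma_u\cap\{\tilde\rho=1\}$ and has the main color in each slab. The other lines have measure at most $Ca^p\ll\phi$. Hence some typical line runs through the bridges, and slabs joined by a bridge have the same main color.

By balance, the two pairs of slabs have different main colors. Every typical line therefore crosses $\Sigma_u$ in the valley at $x_1=0$, where $\rho\ge a$. Thus $D(u)\ge a/2$ and $J_1(u)\ge ca$. Since $a/\phi\to\infty$ as $a\to0$, the assertion follows. ∎

## Appendix: Analytic and Probabilistic Tools

We use the following standard results. Statements that are uniform over a function class may be read with outer probabilities.

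**(T1) Polynomial approximation** (Brenner and Scott, 2008, Chapters 1 and 4). Let $G$ be a ball, or a box of bounded aspect ratio, with diameter $r$. Let $w\in H^s(G)$, and let $P$ be its $L^2(G)$-projection onto the polynomials. The Bramble–Hilbert lemma and the Sobolev embeddings give
$$\sup_G|D^j(w-P)|\le Cr^{s-j-d/2}\mathcal E_G(w)^{1/2},\qquad j=0,1.$$
For $w\in H_0^s(G)$ this also holds with $P=0$. For $r\asymp1$ they further give $\|w-P\|_{H^{s-1}(G)}\le C\|D^sw\|_{L^{2d/(d+2)}(G)}$. The space $H$ embeds compactly into $C^2$ and into $H^{s-1}$.

**(T2) Entropy** (Birman and Solomjak, 1967). For $\sigma>k/2$ and $\varrho\ge1$, the ball of radius $\varrho$ in $H^\sigma(Q_1')$ has a uniform $1/2$-net of size at most $\exp(C\varrho^{k/\sigma})$. By the trace theorem, this applies with $\sigma=s-1/2$ to restrictions of functions in $H^s(Q_2)$.

**(T3) Poisson processes** (Last and Penrose, 2017). Images, independent thinnings, and independent superpositions of Poisson processes are Poisson. For a process $\Pi$ with intensity measure $\nu$, the Mecke formula states that
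$$\mathbb E\sum_{z\in\Pi}F(z,\Pi)=\int\mathbb EF(z,\Pi\cup\{z\})\,\nu(dz).$$
Taking a Poisson number of terms of an i.i.d. sequence shows that, for fixed $b>1$, the sample whp lies between Poisson processes of intensities $n\rho/b$ and $bn\rho$.

**(T4) Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). Let $Y$ be a square integrable function of independent variables, and let $Y^{(j)}$ arise by resampling the $j$-th one. Then $\operatorname{Var}Y\le\sum_j\mathbb E(Y^{(j)}-Y)_+^2$.

**(T5) Relative deviations** (Vapnik, 1998). The sets $G=q\cap P^{-1}(I)$, where $q$ is an axis-parallel cube of side less than one, $P$ is a polynomial, and $I$ is an interval, form a VC class. Hence whp their sample counts $N(G)$ all satisfy
$$N(G)\le2n\mu(G)+C\log n\qquad\text{and}\qquad n\mu(G)\le2N(G)+C\log n.$$
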